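# Minimum-Fuel Space Trajectories in the Presence of a Small Planet on an Eccentric Orbit

Claude

*Autonomous unpublished manuscript*

**1. Introduction:** The subject of this paper is the least amount of fuel with which a rocket can be taken from one orbit about the Sun to another when ample time is allowed. If the Sun is the only attracting body, this amount is positive, and there is an extensive theory of it [2], [3]. Neustadt [1] posed the problem for a general time-dependent gravitational field, with either fixed or variable terminal time. His formulation invites the question of how the minimum depends on the field, and in particular whether the two-body answer is nearly correct when the planets are very light. We shall show that, for variable terminal time, it is not.

Add to the Sun one planet of mass $m$, on an ellipse of any eccentricity $0<e_0<1$, and let the vehicle move in three dimensions. *If the Sun is a point mass, the least fuel needed to pass between any two given elliptic states tends to zero with $m$.* For each fixed fuel allowance, a time of order $1/m$ suffices. The engine may have any fixed thrust limit. The distance from the planet stays bounded below independently of $m$, so that no close flyby is used. If the vehicle must keep a distance $\rho$ from the Sun, and the two ellipses have perihelion distances greater than $\rho$ and semimajor axes $a_0,a_1$, then the limiting total velocity increment is at most $\sqrt{\rho/2}\,(1/a_0+1/a_1)$ in the units of section 2.

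These statements concern the exact restricted three-body equations, and involve no genericity hypothesis or numerical verification. They are, however, asymptotic. We give no estimate of how small $m$ must be, and make no claim about the actual mass of Jupiter.

The problem is formulated in section 2, and section 3 deals with two-body maneuvers. In section 4 we show that a vehicle whose period is commensurable with that of the planet can move its ellipse in certain directions at no limiting cost. Section 5 shows that there are enough such directions at every commensurability. The transfer theorems are proved in section 6 and illustrated in section 7. Section 8 treats trajectories that keep fixed distances from both bodies. For these we show that the time scale $1/m$ is necessary, that on this scale the hypothesis $e_0>0$ is necessary, and that the limiting cost of escape on this scale is given by an explicit formula.

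Cheap transfers along special invariant manifolds are well known [4]. So is controllability of the circular problem with small thrust [5], which does not bound the fuel. The use of small controls to enter and leave a resonance is due to Vainchtein and Mezić [6]. The averaged description of resonant motion used below goes back to Wisdom [7], and Beust and Morbidelli [8] found that certain resonances with an eccentric planet drive comets onto star-grazing orbits.

The closest rigorous results concern Arnold diffusion in the planar elliptic problem with small $e_0$. Féjoz, Guardia, Kaloshin and Roldán [9] obtain drift along two resonances for $m=10^{-3}$, subject to numerically checked hypotheses (see also [10]). Drift is also known near parabolic motion [11] and near a libration point [12]. Those papers construct unpowered orbits, which we do not. By allowing a vanishing amount of fuel, we reach all pairs of spatial ellipses, for every $e_0\in(0,1)$.

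Three general ideas are borrowed: alternating between several dynamics [13], using conservation of volume to reverse a drift [14], and treating the total error of a pseudo-orbit as a Lipschitz Lyapunov function [15].

**2. Problem formulation:** Let the gravitational constant be 1, and let the Sun and the planet have masses $1-m$ and $m$. The position $s(t)$ of the planet relative to the Sun satisfies $\ddot s=-s/|s|^3$. We take its orbit to have semimajor axis 1 and eccentricity $e_0$, and to be described counterclockwise in the plane of the first two coordinates, with perihelion on the first axis at $t=0$. Except where stated in section 8, $0<e_0<1$.

The position $r\in\mathbb R^3$ of the vehicle relative to the Sun satisfies

$$\ddot r=G_m(r,t)+f(t),\qquad G_m=-\frac{r}{|r|^3}+m\nabla R, \tag{2.1}$$

$$R(r,t)=\frac1{|r-s(t)|}-\frac1{|r|}+r\cdot\ddot s(t), \tag{2.2}$$

where $f$ is the thrust acceleration. A *trajectory* is any curve $r(t)$ with absolutely continuous velocity $v$ that avoids the attracting bodies. Its thrust is then determined by (2.1). As in [1, section 2], the ratio of final to initial mass is a decreasing exponential function of

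$$\|f\|_1=\int|f(t)|\,dt,$$

and we call this integral the *fuel*.

A *state* is a pair $x=(r,v)$, and $E=|v|^2/2-1/|r|$ is its two-body energy. The two-body flow is denoted by $\varphi^t$. If $E<0$ and $r\times v\ne0$, the orbit of $x$ under this flow is an oriented ellipse $z$, with semimajor axis $a=-1/(2E)$, eccentricity $e$, and perihelion distance $q=a(1-e)$. Let $\mathcal O_\rho$ be the manifold of ellipses with $q>\rho$.

An *event* is a state together with a phase $\tau\in\mathbb R/2\pi\mathbb Z$ such that $r\neq s(\tau)$. Let $\mathcal E_\rho$ be the set of events whose ellipses belong to $\mathcal O_\rho$. A trajectory *joins* two events if its end states, and its end times modulo $2\pi$, are theirs.

Fix a radius $\rho>0$ and a thrust limit $\mu>0$. A trajectory is *$d$-admissible* if

$$|r(t)|\ge\rho,\qquad |r(t)-s(t)|\ge d, \tag{2.3}$$

and $|f(t)|\le\mu$ throughout. The inequalities (2.3) define moving closed sets of the kind allowed in [1, theorem 3].

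For $\xi,\eta\in\mathcal E_\rho$, the *limiting cost* $D(\xi,\eta)$ is the infimum of the numbers $c$ with the following property: there are positive $C,d,m_0$ such that, for every $0<m<m_0$, some $d$-admissible trajectory of duration at most $C/m$ and fuel at most $c$ joins $\xi$ to $\eta$. Since $G_m$ has period $2\pi$, trajectories can be concatenated, and $D$ satisfies the triangle inequality.

Finally, let

$$b(q,a)=\sqrt{\frac2q}-\sqrt{\frac2q-\frac1a}\ \le\ \frac1a\sqrt{\frac q2}. \tag{2.4}$$

This is the increase of speed at perihelion that makes an ellipse parabolic. The letter $K$ will denote various constants.

**3. Two-body maneuvers:** The first lemma plays the same part as [1, lemma 8].

Lemma 1. *Let a trajectory have duration between $T'>0$ and $T''$, and keep a distance $d_1$ from the attracting bodies. There is a $K$, depending only on $T',T'',d_1$, such that its end states can be changed by any amounts of size at most $\beta\le1/K$, while $r(t)$ and $f(t)$ change by at most $K\beta$.*

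Proof. Add to $r$ the cubic polynomial whose values and derivatives at the two ends are the required changes. At distances at least $d_1/2$ from the bodies, the derivative of $G_m$ with respect to $r$ is bounded uniformly in $m$. ∎

Lemma 2. *Suppose that, for $m=0$ and with the planet disregarded, two events $\xi,\eta\in\mathcal E_\rho$ are joined by a trajectory with $|r|>\rho$ and $|f|\le\mu/2$. Then $D(\xi,\eta)\le\|f\|_1$.*

Proof. The times at which $r=s$ form a compact set that excludes the end times. Let $\chi(t)$ be smooth, equal to 1 near this set and to 0 near the ends. The image of the curve $s-r$ has measure zero in $\mathbb R^3$. Hence there are arbitrarily small vectors $w$ for which $r+\chi w$ never meets the planet. When this fixed curve is flown in the field $G_m$, its thrust differs from $f$ uniformly by $O(|w|)+O_w(m)$. Let $m\to0$ and then $w\to0$. ∎

Lemma 3. *(a) If $\xi,\eta\in\mathcal E_\rho$ have the same ellipse, then $D(\xi,\eta)=0$. Thus $D$ may be regarded as a function on $\mathcal O_\rho\times\mathcal O_\rho$.*

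*(b) Each point of $\mathcal O_\rho$ has a neighborhood in which $D(z,z')\le K\operatorname{dist}(z,z')$.*

*(c) If the ellipses $z_\theta$ of the states $(r,v+\theta w)$, $0\le\theta\le1$, all belong to $\mathcal O_\rho$, then $D(z_0,z_1)\le|w|$.*

Proof. By lemma 2, we may work with $m=0$.

(a) Let $\Pi$ be the period. Coast from $\xi$ until the state $x$ of $\eta$ is reached, at a time $t'$. Given a large integer $N$ and $\Delta\in[0,2\pi/N]$, multiply the velocity by $1+O(1/N)$ to obtain a state $x'$ of period $\Pi+\Delta$. Follow $x'$ through $N$ revolutions, and apply lemma 1 on the first and last units of time to replace $x'$ by $x$. The thrust and fuel are $O(1/N)$. The arrival time $t'+N\Pi+N\Delta$ can be given any value modulo $2\pi$.

(b) Choose a state $x(z)$ on $z$, depending smoothly on $z$. Apply lemma 1 to change the end of the arc $\varphi^tx(z)$, $0\le t\le1$, to $\varphi^1x(z')$. By (a), the starting phase may be chosen so that neither end is at the planet.

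(c) First let $w$ be small. Take the curve on $[-1,1]$ that coasts except for a velocity jump $w$ at $t=0$, and add to it

$$\frac{w}{2\tau}\Big(\frac\tau2-|t|\Big)_+^2,\qquad \tau=\frac{4|w|}{\mu}.$$

This removes the jump. The thrust becomes $w/\tau+O(|w|\tau)$ for $|t|<\tau/2$, and is zero elsewhere. It is thus less than $\mu/2$, and the fuel is $|w|+O(|w|^3)$. These estimates are uniform on compact sets of states. For general $w$, divide $w$ into $N$ equal parts, use the triangle inequality, and let $N\to\infty$. ∎

Let $z_\Lambda$ be the counterclockwise circle of radius $\Lambda$ in the plane of the planet. If $z\in\mathcal O_\rho$ has elements $q,a$, and $\Lambda\ge2a$, then

$$D(z,z_\Lambda),\ D(z_\Lambda,z)\ \le\ b(q,a)+5\Lambda^{-1/2}. \tag{3.1}$$

Indeed, by (c), raising the aphelion to $\Lambda$ costs at most $b(q,a)$, making the orbit circular costs at most $\Lambda^{-1/2}$, and turning its plane in small steps at a node costs at most $\pi\Lambda^{-1/2}$. Each step can be reversed. In particular $D$ is finite, and by (b) it is locally Lipschitz.

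**4. Motion along a resonance:** In this section and the next, $a$ is fixed so that the mean motion is $n=a^{-3/2}=P/Q$, where $P,Q$ are coprime positive integers. Put $T=2\pi Q$.

The ellipses with this $a$ and with $q>0$ form a connected four-dimensional manifold $\mathcal M$. As the quotient of an energy surface by its periodic flow, $\mathcal M$ is symplectic.

Let $\ell,\omega,\Omega$ be the mean anomaly, the argument of perihelion and the longitude of the node, and let $u$ be the cosine of the inclination. The Delaunay momenta conjugate to these angles are $L=\sqrt a$, $L_2=L\sqrt{1-e^2}$, $L_3=uL_2$. The set where $e\ne0$ and $|u|<1$ has full measure in $\mathcal M$, and on it we use the canonical coordinates $z=(L_2,\omega,L_3,\Omega)$.

For a function $S$ on $\mathcal M$, let $Z_S$ be the Hamiltonian vector field of $-S$. In these coordinates, $Z_S=(S_\omega,-S_{L_2},S_\Omega,-S_{L_3})$. Unpowered motion obeys

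$$\dot L=mR_\ell,\qquad \dot\ell=L^{-3}-mR_L,\qquad \dot z=mZ_R. \tag{4.1}$$

If $x$ is the state with ellipse $z\in\mathcal M$ and mean anomaly $\sigma$, set

$$g(z,\sigma)=\frac1T\int_0^TR(\varphi^tx,t)\,dt. \tag{4.2}$$

As a function of $x$, this is analytic wherever the periodic motion $\varphi^tx$ misses the planet. It equals $+\infty$ otherwise, because $|r-s|\le K|t-t'|$ near a collision time $t'$. By Fatou's lemma, $g$ is continuous with values in $(-\infty,+\infty]$.

Lemma 4. *Let $z_0\in\mathcal M$ have $q>\rho$, $e\neq0$, $|u|<1$. Let $h$ be a regular value of $g(z_0,\cdot)$, and let $\Gamma$ be a component of the set $\{\sigma:g(z_0,\sigma)<h\}$ on the circle. Put*

$$V=\int_\Gamma\frac{Z_g(z_0,\sigma)\,d\sigma}{\sqrt{h-g(z_0,\sigma)}}\Bigg/\int_\Gamma\frac{d\sigma}{\sqrt{h-g(z_0,\sigma)}}. \tag{4.3}$$

*Then $D(z_0,z_0+\theta V)\le K\theta^2$ for all sufficiently small $\theta>0$.*

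Proof. Write $L=\sqrt a+I$, $\kappa=3/a^2$ and $\varepsilon=\sqrt m$. Let $\Phi_m$ be the map $(I,\sigma,z)\mapsto(I^+,\sigma^+,z^+)$ given by unpowered motion from time 0 to time $T$.

The motions with $m=I=0$, $\sigma\in\overline\Gamma$ and $z=z_0$ form a compact family that misses the planet and the ball $|r|\le\rho$. Nearby motions therefore satisfy (2.3) with a margin, for some fixed $d$, and $\Phi_m$ is smooth there in all variables, including $m$. By (4.1) and Taylor's formula, with $\sigma$ taken modulo $2\pi$,

$$\begin{aligned}
I^+&=I+mTg_\sigma(z,\sigma)+O(m|I|+m^2),\\
\sigma^+&=\sigma-\kappa TI+\kappa_1I^2+m\,y(z,\sigma)+O(|I|^3+m|I|+m^2),\\
z^+&=z+mTZ_g(z,\sigma)+O(m|I|+m^2),
\end{aligned}\tag{4.4}$$

where $\kappa_1$ is a constant and $y$ is smooth.

Let $\sigma(\tau)$ be a solution in $\overline\Gamma$ of the pendulum equation

$$\sigma''=-\kappa g_\sigma(z_0,\sigma),\qquad \frac{\sigma'^2}{2\kappa}+g(z_0,\sigma)=h.$$

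Since $h$ is a regular value, this motion is periodic on the circle, and $V$ is the time average of $Z_g(z_0,\sigma(\tau))$. Define a smooth periodic function $\iota(\tau)$ by

$$\kappa T\iota=\kappa_1\sigma'^2/\kappa^2+y(z_0,\sigma)-T^2\sigma''/2 .$$

With $\tau_j=j\varepsilon T$, define states $x_j=(I_j,\sigma_j,z_j)$ by

$$\sigma_j=\sigma(\tau_j),\qquad I_j=-\frac{\varepsilon}{\kappa}\sigma'(\tau_j)+m\,\iota(\tau_j),\qquad z_{j+1}=z_j+mTZ_g(z_0,\sigma_j).$$

Choose $N$ so that $\tau_N=\theta/\varepsilon+O(1)$ and $\tau_N$ is within $\varepsilon T$ of a multiple of the pendulum period. For $m$ small in comparison with $\theta^2$, we have $N\le K\theta/m$, and $|z_j-z_0|\le K\theta$ for $j\le N$. Also,

$$\begin{aligned}
I_{j+1}-I_j&=mTg_\sigma(z_0,\sigma_j)+O(\varepsilon^3),\\
\sigma_{j+1}-\sigma_j&=\varepsilon T\sigma'(\tau_j)+\tfrac12mT^2\sigma''(\tau_j)+O(\varepsilon^3).
\end{aligned}$$

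Comparing with (4.4) and using the definition of $\iota$, we obtain

$$|\Phi_m(x_j)-x_{j+1}|\le K(m\theta+\varepsilon^3). \tag{4.5}$$

The sum that defines $z_N$ is a Riemann sum, so that

$$z_N-z_0=\varepsilon\int_0^{\tau_N}Z_g(z_0,\sigma(\tau))\,d\tau+O(\varepsilon)=\theta V+O(\varepsilon).$$

Replace $x_0$ and $x_N$ by the states $(0,\sigma(0),z_0)$ and $(0,\sigma(0),z_0+\theta V)$, which do not depend on $m$. This adds $O(\varepsilon)$ to two of the errors (4.5).

Now apply lemma 1 to each of the $N$ unpowered arcs, so that the arc from $x_j$ ends at $x_{j+1}$. For small $m$ the resulting trajectory is $d$-admissible. Its duration is at most $K\theta/m$, and its fuel is at most $K(\theta^2+\varepsilon)$. Let $m\to0$. ∎

**5. A fundamental lemma:** For ellipses that do not meet the ellipse of the planet, define the moments

$$M_j(z)=\frac1{2\pi}\int_0^{2\pi}g(z,\sigma)^j\,d\sigma.$$

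Lemma 5. *For every $P/Q$ and every $e_0\in(0,1)$, the functions $M_2,M_3,M_4,M_5$ are defined, and have linearly independent differentials, almost everywhere on $\mathcal M$.*

Proof. We shall continue the moments to large imaginary values of $u$, where the last term of (2.2) dominates and the computation becomes explicit.

Let $X(\ell),Y(\ell)$ be the coordinates of the vehicle in its own plane, along and perpendicular to the line of nodes. Let $X_0(t),Y_0(t)$ be the corresponding coordinates of the planet in its plane. The first pair depends on $e,\omega$, the second on $\Omega$, and

$$r\cdot s=XX_0+uYY_0,\qquad r\cdot\ddot s=X\ddot X_0+uY\ddot Y_0. \tag{5.1}$$

Put

$$g_1(\sigma)=\frac1T\int_0^TY(nt+\sigma)\ddot Y_0(t)\,dt,\qquad N_j=\frac1{2\pi}\int_0^{2\pi}g_1^j\,d\sigma,$$

$$W(e,\omega,\Omega)=\det\big(jN_j,\ \partial_eN_j,\ \partial_\omega N_j,\ \partial_\Omega N_j\big)_{j=2,3,4,5}.$$

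On an ellipse with unit semimajor axis, the coordinates along and perpendicular to the direction of perihelion have the classical expansions [16, chapter 17]

$$-\tfrac32e+2\sum_{j\ge1}A_j\cos j\ell,\qquad 2\sum_{j\ge1}B_j\sin j\ell,$$

$$A_j(e)=\frac{J_j'(je)}{j},\qquad B_j(e)=\frac{\sqrt{1-e^2}\,J_j(je)}{je},$$

where the $J_j$ are Bessel functions. We first prove two auxiliary lemmas.

Lemma 6. *For $0<e<1$, we have $A_j>B_j>0$, and $A_j/B_j$ is strictly decreasing in $j$.*

Proof. The first positive zero of $J_j$ exceeds $j$ [16, section 15.3], so that $B_j>0$. Put

$$w_j=\sqrt{1-e^2}\,A_j/B_j=eJ_j'(je)/J_j(je).$$

Bessel's equation and the power series of $J_j$ give

$$e\,\frac{dw_j}{de}=j(1-e^2-w_j^2),\qquad w_j=1-\frac{je^2}{2(j+1)}+O(e^4).$$

The difference $w_j-\sqrt{1-e^2}$ is positive for small $e$. At a first zero its derivative would be $e/\sqrt{1-e^2}>0$, which is impossible. Likewise, if $j<k$, then $w_j-w_k$ is positive for small $e$, and at a first zero its derivative would be $(j-k)(1-e^2-w_j^2)/e>0$. ∎

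Lemma 7. *The function $W$ is different from zero almost everywhere.*

Proof. Since $W$ is analytic for $0<e<1$ and all real $\omega,\Omega$, it suffices to show that $W\not\equiv0$.

The average that defines $g_1$ pairs the harmonic $kQ$ of the vehicle with the harmonic $-kP$ of the planet. Hence $g_1=\sum_{k\ne0}\gamma_k\exp(ikQ\sigma)$, where $\gamma_{-k}=\bar\gamma_k$ and, for $k\ge1$,

$$\begin{aligned}
\gamma_k&=-a k^2P^2\,\big[B_{kQ}(e)\cos\omega+iA_{kQ}(e)\sin\omega\big]\,p_k(\Omega),\\
p_k(\Omega)&=B_{kP}(e_0)\cos\Omega+iA_{kP}(e_0)\sin\Omega .
\end{aligned}\tag{5.2}$$

By lemma 6, $p_k$ has no real zero. Here we use $e_0>0$.

Let $e\to0$. Both $A_j$ and $B_j$ equal $c_je^{j-1}(1+O(e^2))$, with $c_j=j^{j-1}/(2^jj!)$. The bracket in (5.2) is therefore $c_{kQ}e^{kQ-1}(\exp(i\omega)+O(e^2))$. All the remainders below are analytic in $(e,\omega,\Omega)$ near $e=0$, so their orders are preserved by $e\partial_e$, $\partial_\omega$ and $\partial_\Omega$.

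Introduce

$$U_1=\frac{N_3}{N_2^{3/2}},\qquad U_2=\frac{N_4-\frac32N_2^2}{N_2^2},\qquad U_3=\frac{N_5-\frac{10}3N_2N_3}{N_2^{5/2}} .$$

These do not change when $g_1$ is translated in $\sigma$ or multiplied by a positive constant. The change of variables from $(N_2,\dots,N_5)$ to $(N_2,U_1,U_2,U_3)$ thus turns the first column of $W$ into $(2N_2,0,0,0)$. Consequently $W\ne0$ exactly when $\partial(U_1,U_2,U_3)/\partial(e,\omega,\Omega)\ne0$.

To compute the $U_j$, scale and translate $g_1$ so that its first coefficient is 1. Its first four coefficients become $1,\ \zeta,\ \lambda\zeta^2,\ \nu\zeta^3$, where

$$\zeta=e^{Q}\exp(-i\omega)\big(\zeta_0(\Omega)+O(e)\big),\qquad \zeta_0\ne0,$$

$$\lambda=\frac{\gamma_1\gamma_3}{\gamma_2^2}=C_1\frac{p_1p_3}{p_2^2}+O(e),\qquad \nu=\frac{\gamma_1^2\gamma_4}{\gamma_2^3}=C_2\frac{p_1^2p_4}{p_2^3}+O(e), \tag{5.3}$$

with positive constants $C_1,C_2$. The harmonics with $|k|\ge5$ have sum $O(e^{4Q})$. Collecting the products whose indices add to zero, we find the moments of the normalized function, up to $O(e^{4Q})$:

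$$\begin{aligned}
N_2&=2+2\zeta\bar\zeta, & N_3&=3\zeta+6\lambda\zeta^2\bar\zeta+\text{c.c.},\\
N_4&=6+24\zeta\bar\zeta+(4\lambda\zeta^2+\text{c.c.}),\quad & N_5&=20\zeta+5\nu\zeta^3+(60\lambda+30)\zeta^2\bar\zeta+\text{c.c.}
\end{aligned}$$

Here c.c. denotes the complex conjugate.

From now on let $\zeta,\lambda,\nu$ stand for their leading terms, so that $\lambda$ and $\nu$ depend on $\Omega$ alone. Then $U_j$ is a positive constant times $\mathcal P_j+O(e^{jQ+1})$, where

$$\mathcal P_1=\zeta+\bar\zeta,\qquad \mathcal P_2=\lambda\zeta^2+3\zeta\bar\zeta+\bar\lambda\bar\zeta^2,\qquad \mathcal P_3=\nu\zeta^3+(4\lambda+2)\zeta^2\bar\zeta+\text{c.c.}$$

It follows that, with a constant $C_3\neq0$,

$$\frac{\partial(U_1,U_2,U_3)}{\partial(\log e,\omega,\Omega)}=C_3|\zeta|^2\,\frac{\partial(\mathcal P_1,\mathcal P_2,\mathcal P_3)}{\partial(\zeta,\bar\zeta,\Omega)}+O(e^{6Q+1}). \tag{5.4}$$

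The determinant on the right is a homogeneous quartic in $\zeta,\bar\zeta$. Its coefficient of $\zeta^4$ is

$$\det\begin{pmatrix}1&1&0\\2\lambda&3&\lambda'\\3\nu&4\lambda+2&\nu'\end{pmatrix}=(3-2\lambda)\nu'-(4\lambda+2-3\nu)\lambda', \tag{5.5}$$

where primes denote derivatives with respect to $\Omega$.

The function (5.5) is meromorphic in $\Omega$. By lemma 6, $p_1$ has a simple zero at

$$\Omega_*=i\operatorname{artanh}\big(B_P(e_0)/A_P(e_0)\big),$$

and $p_2,p_3$ do not vanish there. By (5.3), $\lambda=\nu=\nu'=0$ and $\lambda'\ne0$ at $\Omega_*$. Thus (5.5) is nonzero at $\Omega_*$, and hence at some real $\Omega$. For that $\Omega$, the main term of (5.4) is $e^{6Q}$ times a nonzero trigonometric polynomial in $\omega$. For a suitable $\omega$ and all small $e$, (5.4) is therefore different from zero. ∎

We return to lemma 5. If $|u|<1$, the two ellipses can meet only on the line of nodes. They do so exactly when

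$$\frac{a(1-e^2)}{1\pm e\cos\omega}=\frac{1-e_0^2}{1\pm e_0\cos\Omega}$$

for one of the signs. This defines a null set of triples $(e,\omega,\Omega)$. Fix a triple outside this set at which $W\ne0$. By (5.1),

$$|r-s|^2=\alpha-u\beta,\qquad \alpha=|r|^2+|s|^2-2XX_0,\qquad \beta=2YY_0,$$

and $\alpha-u\beta>0$ for all $t,\sigma$ and $-1<u<1$. In particular, $\alpha$ has a positive lower bound.

Let $u$ range over the complex plane slit along the real half-lines $|u|\ge1$. Then $\alpha-u\beta$ is either nonreal or positive. Consequently

$$g=ug_1+\frac1T\int_0^TX\ddot X_0\,dt-\frac1a+\frac1T\int_0^T(\alpha-u\beta)^{-1/2}dt$$

extends holomorphically to the slit plane. So does the Jacobian $\mathcal J(u)=\partial(M_2,\dots,M_5)/\partial(u,e,\omega,\Omega)$.

Let $u\to\infty$ along the imaginary axis, where $|\alpha-u\beta|\ge\max(\alpha,|u\beta|)$. The function $(\alpha-u\beta)^{-1/2}$ and its image under $u\partial_u$ remain bounded. Its derivatives with respect to $e,\omega,\Omega$, when divided by $u$, are bounded by $K|\alpha-u\beta|^{-3/2}$. This last quantity is uniformly bounded, and it tends to zero wherever $\beta\ne0$, which for each $\sigma$ excludes only finitely many $t$.

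By dominated convergence, $g/u\to g_1$ together with its derivatives in $e,\omega,\Omega$, and $\partial_ug\to g_1$, all boundedly in $\sigma$. Hence

$$u^{1-j}\partial_uM_j\to jN_j,\qquad u^{-j}\partial M_j\to\partial N_j\quad(\partial=\partial_e,\partial_\omega,\partial_\Omega),$$

and $u^{-13}\mathcal J(u)\to W\neq0$. Thus $\mathcal J$ has only isolated zeros in $(-1,1)$. Lemma 7 and Fubini's theorem complete the proof of lemma 5. ∎

**6. The transfer theorems:** We first show that the perihelion can be lowered at no limiting cost.

Theorem 1. *Let $0<e_0<1$, let $z_0\in\mathcal O_\rho$, and let $\rho<\rho'<q(z_0)$. Then there are ellipses $z^+$ and $z^-$, with the same semimajor axis as $z_0$ and with perihelion distance $\rho'$, such that*

$$D(z_0,z^+)=D(z^-,z_0)=0 .$$

Proof. Suppose first that the mean motion of $z_0$ is rational, and use the notation of section 4. Let $c$ be the minimum of $D(z_0,\cdot)$ on the compact set $\{q=\rho'\}\subset\mathcal M$. Define

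$$F(z)=\begin{cases}\min\{D(z_0,z),\,c\}&\text{if }q(z)\ge\rho',\\ c&\text{if }q(z)<\rho'.\end{cases}$$

The two expressions agree where $q=\rho'$. By lemma 3, $F-c$ is therefore a Lipschitz function with compact support on $\mathcal M$. We shall show that $F$ is constant.

Let $z$ be a point of differentiability of $F$ with $q>\rho'$, $e\ne0$, $|u|<1$. For each vector $V$ of the form (4.3) at $z$, lemma 4 and the triangle inequality give $F(z+\theta V)\le F(z)+K\theta^2$. Hence $dF(V)\le0$. Clearing the denominator in (4.3) and summing over the components $\Gamma$, we obtain

$$\int_{\{g<h\}}dF(Z_g)\,(h-g)^{-1/2}\,d\sigma\le0 \tag{6.1}$$

for every regular value $h$ of $g(z,\cdot)$, and so, by Sard's theorem, for almost every $h$.

Let $k$ be an integer. Multiply (6.1) by $(k-h)^{7/2}$ and integrate over $h<k$. Since $Z_g(z,\cdot)$ is bounded where $g\le k$, the integrations may be interchanged. The result is

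$$\int_0^{2\pi}dF(Z_g)\,(k-g)_+^4\,d\sigma\le0. \tag{6.2}$$

Now set

$$S_k(z)=\frac1{2\pi}\int_0^{2\pi}\big(k-g(z,\sigma)\big)_+^5\,d\sigma .$$

The integrand vanishes near the states that lead to collision with the planet, so that $S_k$ is of class $C^4$ on all of $\mathcal M$. Inequality (6.2) says that $dF(Z_{S_k})\ge0$ at $z$. Since $dF=0$ where $q<\rho'$, this holds almost everywhere on $\mathcal M$.

On the other hand, $Z_{S_k}$ preserves the symplectic volume, and $F-c$ has compact support. Integration by parts gives $\int_{\mathcal M}dF(Z_{S_k})=0$. Therefore

$$dF(Z_{S_k})=0\quad\text{almost everywhere, for every integer }k. \tag{6.3}$$

Near an ellipse that does not meet that of the planet, and for all large $k$,

$$S_k=\sum_{j=0}^5\binom5j(-1)^jk^{5-j}M_j .$$

By (6.3), $dF(Z_{M_j})=0$ almost everywhere for each $j\le5$. By lemma 5, the vectors $Z_{M_2},\dots,Z_{M_5}$ span the tangent space almost everywhere. Hence $dF=0$ almost everywhere. As $F$ is Lipschitz and $\mathcal M$ is connected, $F$ is constant, and $c=F(z_0)=0$. This yields $z^+$.

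To obtain $z^-$, use $D(\cdot,z_0)$ in place of $D(z_0,\cdot)$. The inequalities (6.1) and (6.2) are reversed, and (6.3) follows as before.

For general $z_0$, take ellipses with rational mean motions that converge to $z_0$. The corresponding $z^\pm$ lie in a compact subset of $\mathcal O_\rho$. Pass to a convergent subsequence and use the continuity of $D$. ∎

We can now prove the main theorem, which covers both fixed and variable terminal time.

Theorem 2. *Let $0<e_0<1$, let $\rho,\mu,\delta$ be positive, and let $\mathcal K$ be a compact subset of $\mathcal E_\rho$. There are positive $C,d,m_0$ with the following property. Suppose that $0<m<m_0$, that $t_1-t_0\ge C/m$, and that the events $(x_0,t_0)$ and $(x_1,t_1)$ belong to $\mathcal K$ and have semimajor axes $a_0$ and $a_1$. Then there is a $d$-admissible trajectory with state $x_0$ at time $t_0$ and state $x_1$ at time $t_1$, for which*

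$$\|f\|_1\le b(\rho,a_0)+b(\rho,a_1)+\delta. \tag{6.4}$$

Proof. Let $\Lambda$ be large; in particular, let it exceed $\rho+10$ and twice every semimajor axis occurring in $\mathcal K$. Let $\xi_*$ be an event on $z_\Lambda$ with phase 0. Combining theorem 1 with (3.1), and letting $\rho'\to\rho$, we obtain

$$D(\xi,\xi_*),\ D(\xi_*,\xi)\le b(\rho,a(\xi))+5\Lambda^{-1/2}\qquad(\xi\in\mathcal K). \tag{6.5}$$

We next make the constants uniform. Given $\xi\in\mathcal K$, let $\xi^+$ be reached from $\xi$ by a short two-body coast that misses the planet. If $\xi'$ is near $\xi$ and $m$ is small, the unpowered motion from $\xi'$ arrives at the phase of $\xi^+$ in a state near that of $\xi^+$. Lemma 1 removes the discrepancy with arbitrarily small thrust and fuel. Thus a trajectory from $\xi^+$ to $\xi_*$ serves a whole neighborhood of $\xi$. The same argument, backward in time, applies to arrivals.

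Assume that $5\Lambda^{-1/2}<\delta/4$. By (6.5) and compactness, there are $C',d,m_0$ such that, for $m<m_0$, every $\xi\in\mathcal K$ is joined to $\xi_*$, and $\xi_*$ to $\xi$, by $d$-admissible trajectories of duration at most $C'/m$ and fuel at most $b(\rho,a(\xi))+\delta/3$.

It remains to use up the surplus time, which is a multiple $2\pi N$ of $2\pi$. If $C$ is large enough, then $N\ge\Lambda^{3/2}$. Let $\hat r(t)$, $0\le t\le2\pi N$, be the two-body orbit of period $2\pi N$ that starts at perihelion with the position and direction of motion of $\xi_*$. By (2.1), the curve $r=\hat r+ms$ requires the thrust

$$f=-\frac{\hat r}{|\hat r|^3}+(1-m)\frac r{|r|^3}+m\frac{r-s}{|r-s|^3},\qquad |f|\le\frac{Km}{|\hat r|^2}.$$

By the law of areas, $\int|\hat r|^{-2}dt\le2\pi\Lambda^{-1/2}$. The end states of this curve differ from the state of $\xi_*$ by at most $\Lambda^{-1/2}+O(m)$.

Applying lemma 1 on the first and last units of time, we obtain a loop from $\xi_*$ to itself of duration $2\pi N$. Its thrust and fuel are at most $K(\Lambda^{-1/2}+m)$, with $K$ independent of $N$ and $\Lambda$. If $\Lambda$ was chosen large enough, $d\le1$, and $m$ is small, the loop is $d$-admissible and costs less than $\delta/3$. Inserting it between the two trajectories gives (6.4). ∎

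Corollary 1. *Let $0<e_0<1$ and $\mu>0$. Regard the Sun as a point, and require only that collisions be avoided and that $|f|\le\mu$. Then the infimum of the fuel in the variable terminal time problem between two elliptic events tends to zero as $m\to0$, uniformly for events in a compact set. The same holds for the fixed terminal time problem, provided that $m(t_1-t_0)\to\infty$.*

Proof. Apply theorem 2 with small $\rho$ and $\delta$, and use (2.4). ∎

By contrast, let $V_0(z,z')$ be the infimum of the fuel over all transfers from $z$ to $z'$ when $m=0$. As long as the ellipse of the vehicle stays in a compact neighborhood of $z$, it moves with speed at most $K|f|$. Hence $V_0(z,z')>0$ whenever $z\ne z'$. The value of the variable terminal time problem is therefore discontinuous at $m=0$ for *every* pair of distinct ellipses.

**7. Examples:** Let the vehicle start on a circle of radius $a$, and let $\rho=a/200$, which is roughly the ratio of the Sun's radius to that of the Earth's orbit. We measure fuel in units of the circular speed. Then $b(\rho,a)=20-\sqrt{399}\approx0.025$.

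Consider first the reversal of the direction of motion. The two-body transfer through parabolic orbits costs $2(\sqrt2-1)\approx0.828$. By theorem 2, the reversal costs less than $0.051$ in the presence of any sufficiently light planet on a given eccentric orbit.

Consider next escape. The usual tangential impulse costs $\sqrt2-1\approx0.414$. By theorem 4 below, the limiting cost on the time scale $1/m$, without close flybys, is exactly $20-\sqrt{399}$. Neither conclusion depends on the inclination of the initial circle, or on its size relative to the orbit of the planet.

**8. Lower bounds and limit theorem:** The lower bounds in this section use (2.3), but not the thrust limit. We begin with the time scale.

Theorem 3. *Every trajectory that satisfies (2.3), and passes from an ellipse $z$ at time $t_0$ to an ellipse $z'$ at time $t_1$, has*

$$\|f\|_1\ge V_0(z,z')-m(t_1-t_0)\big[\rho^{-2}+d^{-2}+(1-e_0)^{-2}\big].$$

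*Thus, for fixed $\rho$ and $d$, any fixed saving requires a time of order at least $1/m$.*

Proof. Fly the same curve with $m=0$. The expression in brackets bounds $|\nabla R|$. ∎

The next lemma says that, on this time scale, the planet does not help to change the energy. Let $\Psi(E)=\sqrt{2E+2/\rho}$.

Lemma 8. *Let $0\le e_0<1$ and $-1/\rho<E'<E''<0$, and let $C,d,\delta$ be positive. If $m$ is sufficiently small, every trajectory of duration at most $C/m$ that satisfies (2.3), and on which $E$ takes both values $E'$ and $E''$, has*

$$\|f\|_1\ge\Psi(E'')-\Psi(E')-\delta .$$

Proof. Passing to a subarc, we may assume that $E$ stays in $[E',E'']$ and runs from one end of this interval to the other. The states then lie in the compact set $\mathcal X=\{|r|\ge\rho,\ E'\le E\le E''\}$.

Let $\tilde R(r,t)$ be smooth, $2\pi$-periodic in $t$, compactly supported in $r\ne0$, and equal to $R$ near all points that satisfy (2.3) and $|r|\le1/|E''|$. Put $p(x,t)=v\cdot\nabla\tilde R$. Along the trajectory,

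$$\dot E=v\cdot f+mp. \tag{8.1}$$

Continue rectilinear two-body orbits through the Sun by reflection. Position and time are smooth functions of the initial state and of the increment of eccentric anomaly, and the derivative of time with respect to this increment is a positive multiple of $|r|$. Hence $\varphi^\tau x$ is smooth wherever its position is not zero, and $\tilde R(\varphi^\tau x,t)$ is smooth for all $\tau$.

This function is $2\pi$-periodic in both $n\tau$ and $t$, where $n=(-2E)^{3/2}$, and its derivative with respect to $\tau$ is $p(\varphi^\tau x,t)$. Therefore

$$p(\varphi^\tau x,t+\tau)=\sum_{k\ne0}\sum_lc_{kl}(x)\exp\big(ilt+i(kn+l)\tau\big), \tag{8.2}$$

where $\sum|c_{kl}|$ converges uniformly on $\mathcal X$.

Given $\beta>0$, choose finitely many terms of (8.2) such that the others have absolute sum less than $\beta$. For these terms, $kn+l$ vanishes at only finitely many energies. Choose a smooth function $\chi(E)$ that vanishes near these energies and satisfies

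$$0\le\chi\le\Psi'=1/\Psi,\qquad \int_{E'}^{E''}\chi\,dE\ge\Psi(E'')-\Psi(E')-\beta .$$

If $\Theta$ is large enough, the mean value $\bar p(x,t)$ of (8.2) over $0\le\tau\le\Theta$ satisfies $|\bar p|\le2\beta$ wherever $\chi(E)\ne0$. Set

$$H(x,t)=\int_{E'}^E\chi+m\,\chi(E)\int_0^\Theta\Big(1-\frac\tau\Theta\Big)p(\varphi^\tau x,t+\tau)\,d\tau .$$

The derivative of the last integral along two-body motion is $\bar p-p$. By (8.1), it follows that

$$\frac{dH}{dt}=\chi\,v\cdot f+m\chi\bar p+O\big(m|f|+m^2\big),$$

with constants that depend on $\beta$ but not on $m$ or on the trajectory. Since $|r|\ge\rho$, we have $|v|\le\Psi(E)$, so that $\chi|v|\le1$. Integration yields

$$\Psi(E'')-\Psi(E')-\beta\le\big(1+O(m)\big)\|f\|_1+\frac{2\beta C}{\Psi(E')}+O(m).$$

Choose first $\beta$ and then $m$ sufficiently small. ∎

Theorem 4. *Let $0<e_0<1$, and let $\xi\in\mathcal E_\rho$ have semimajor axis $a$. Let $V^{\rm esc}(m,C,d)$ be the infimum of the fuel over $d$-admissible trajectories of duration at most $C/m$ that start at $\xi$ and end with $E\ge0$. Then*

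$$\inf_{C,d>0}\ \liminf_{m\to0}V^{\rm esc}(m,C,d)=\inf_{C,d>0}\ \limsup_{m\to0}V^{\rm esc}(m,C,d)=\sqrt{\frac2\rho}-\sqrt{\frac2\rho-\frac1a}.$$

Proof. The right-hand side equals both $b(\rho,a)$ and $\Psi(0)-\Psi(-1/(2a))$. The lower bound follows from lemma 8, with $E'=-1/(2a)$ and $E''\to0$. For the upper bound, go to $\xi_*$ by means of (6.5). By lemma 1, a state with $E\ge0$ can then be reached in unit time, with thrust and fuel $O(\Lambda^{-1/2}+m)$. Let $\Lambda\to\infty$. ∎

Finally, we show that theorem 2 fails for a planet on a circle. Let $h_3$ be the third component of $r\times v$.

Theorem 5. *Let $e_0=0$. Let $\xi,\eta$ be elliptic events at which the pairs $(E,h_3)$ differ, and suppose that $h_3(\xi)\ne0$. There is a $c>0$ such that, for all positive $\rho,d,C$ and all sufficiently small $m$, every trajectory of duration at most $C/m$ that satisfies (2.3) and joins $\xi$ to $\eta$ has $\|f\|_1\ge c$.*

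Proof. In the plane of $(E,\,E-h_3)$, take a closed square centered at the value for $\xi$, of half-side $\beta$, that excludes the value for $\eta$ and on which $E<0$ and $h_3\ne0$. Stop the trajectory when it first reaches the boundary of the square. Up to that time, $h_3^2/2\le|r|\le1/|E|$. Hence $|r|$ and $|v|$ are bounded, and $|r|\ge\rho_1>0$, with constants that depend only on the square. We may take $\rho_1$ so small that $E>-1/\rho_1$ on the square.

If $E$ has changed by $\beta$, lemma 8 with $\rho_1$ in place of $\rho$ gives the result. Otherwise $E-h_3$ has changed by $\beta$. For $e_0=0$ we have $\partial_tR+(r\times\nabla R)_3=0$, which gives Jacobi's relation

$$\frac d{dt}\,(E-h_3-mR)=v\cdot f-(r\times f)_3 .$$

Thus $\beta\le K\|f\|_1+O(m)$, where $K$ depends only on the square. ∎
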